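# When Do Regional Control Lyapunov Functions Guarantee Sampled-Data Stabilization?

Claude

*Autonomous unpublished manuscript*

*Abstract*— Tsinias and Theodosis asserted that a family of Lyapunov-like functions, each of which can be decreased on its own region, guarantees sampled-data stabilizability with no condition linking the regions. We show by an unstable linear system that such a condition is needed, and we give one: a minimum principle on compact sets, which does not involve the dynamics. With no regularity of the regions or functions, it yields global stabilization by one sampled-data law for all sampling partitions. We then prove converses, for locally finite closed regions and $C^2$ functions without critical points on their regions. If the gradients meeting at each point lie in an open half-space, or if all their subfamilies have locally constant rank, the principle is necessary for stabilizing all compatible systems with a common overshoot bound. In the second case it is equivalent to merging the family into one lower semicontinuous function. For finitely many positive definite quadratic forms on closed regions, in dimension at least two, the principle is necessary and sufficient without the overshoot requirement.

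## I. INTRODUCTION

The systems studied in this paper are

$$\dot x=f(x,u),\quad x\in\mathbb R^n,\ u\in\mathbb R^m,\quad f(0,0)=0, \tag{1}$$

with $f$ locally Lipschitz. Controls are measurable and locally essentially bounded, and $\pi(t,x,u)$ is the trajectory issued from $x$ at time zero. We write $B(z,s)$ and $B[z,s]$ for open and closed balls, $X:=\mathbb R^n\setminus\{0\}$, and $K_\infty$, $KL$ for the usual comparison classes.

A *partition* is a sequence $0=T_1<T_2<\cdots$ tending to infinity. As in [1,2], system (1) is *semi-globally asymptotically stabilizable by sampled-data feedback* (SDF-SGAS) if, for each $R>0$ and each partition, some law $u(t)=k(t,x(T_l))$, $t\in[T_l,T_{l+1})$, makes zero stable and attracts a neighborhood of $B[0,R]$. Each $k(\cdot,x)$ must be a control.

A *patch family* $\{(C_i,V_i)\}$ consists of sets $C_i$ with union $X$ and functions $V_i:\mathbb R^n\to\mathbb R$. We put $I(x):=\{i:x\in C_i\}$. In [1], the $C_i$ are the closures in $X$ of disjoint open regions, on which the $V_i$ are continuous and lie between two class $K$ functions of $|x|$. The hypothesis on the dynamics is that, for each $i$ and $x\in C_i$, there is $M>0$ such that for all small $\varepsilon>0$

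$$V_i(\pi(\varepsilon,x,u))<V_i(x)\quad\text{for some }u:[0,\varepsilon]\to B[0,M]. \tag{2}$$

The further bound (13b) of [1] then holds with $a(s)=2s$, by continuity. The main result of [1], Lemma 2, asserts that these assumptions imply SDF-SGAS. They do not.

**Example 1:** Take the planar linear system given in polar coordinates by $\dot r=r/8$, $\dot\theta=1$, on which the input has no effect. For $i=1,\dots,6$ let

$$C_i=\{r>0,\ |\theta-i\pi/3|\le\pi/6\},\qquad V_i=r^2\big(2-\sin2(\theta-i\pi/3)\big).$$

Each $V_i$ is a quadratic form with $r^2\le V_i\le3r^2$. On $C_i$,

$$\dot V_i=V_i/4-2r^2\cos2(\theta-i\pi/3)\le-r^2/4 .$$

All hypotheses of [1, Lemma 2] hold, yet every nonzero trajectory diverges. The proof in [1] breaks down at its identity (25), which is valid on only one side of an interface.

We therefore ask which families do guarantee stabilizability. We work with the following weakening of (2), in which neither the duration nor the size of the control is restricted.

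**Property 1:** For each $i$, each $x\in C_i$ and each neighborhood $N$ of $x$, some trajectory of (1) starts at $x$, stays in $N$, and ends at a point $y$ with $V_i(y)<V_i(x)$.

Sufficient conditions are known for one continuous function [2,3], for multiple Lyapunov functions compared at switching times [4], for ordered patches [5,6], for chains of reachable regions [7], and for uniting two control Lyapunov functions [8,9,10]. Converse theorems such as those in [6,11] start from an asymptotically controllable system and construct some certificate for it. Here the family is given, and we ask whether it certifies *every* compatible system. For discrete-time switched systems, the analogous question about graphs of Lyapunov inequalities is answered in [12], and a common Lyapunov function is extracted in [13]. We know of no earlier answer for regional control Lyapunov functions.

We also strengthen the conclusion. We call (1) *globally stabilizable with overshoot* $\sigma\in K_\infty$ if there are controls $\kappa(\cdot,x)$, $x\in\mathbb R^n$, and $\beta\in KL$ such that, for **every** partition and initial state, the law $u(t)=\kappa(t-T_l,x(T_l))$, $t\in[T_l,T_{l+1})$, gives

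$$|x(t)|\le\min\{\beta(|x(0)|,t),\ \sigma(|x(0)|)\},\quad t\ge0. \tag{3}$$

This implies SDF-SGAS. The next lemma reduces (3) to an open-loop property. Its proof adapts the ordered tubes of Ancona and Bressan [5].

**Lemma 1:** Let $\sigma\in K_\infty$. Suppose that for all $x\ne0$, $r>0$ and $R>\sigma(|x|)$, some trajectory contained in $B(0,R)$ joins $x$ to $B(0,r)$. Then (1) is globally stabilizable with overshoot $s\mapsto\sigma(4s)$.

**Proof:** The hypothesis forces $\sigma(s)\ge s$. For $j\in\mathbb Z$ let $\Sigma_j=\{2^{j-1}\le|x|\le2^j\}$. Steer a point of $\Sigma_j$ very close to zero, and then apply $u=0$ for one time unit. This gives a trajectory of duration at least one that stays in $B(0,\sigma(2^{j+1}))$ and ends in $B(0,2^{j-1})$. The same control works for nearby points. Hence $\Sigma_j$ is a finite union of compact sets, each served by one control.

List all these sets, controls and durations as $(N_p,u_p,\tau_p)$, $p\in\mathbb Z$, with the shell index $j(p)$ nondecreasing. Choose numbers $c_p$ with $c_p-c_{p-1}=\tau_p+1$. Put $\Theta(0)=-\infty$ and, for $x\ne0$,

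$$\Theta(x)=\min\{c_p-t:\ p\in\mathbb Z,\ 0\le t\le\tau_p,\ x\in\pi(t,N_p,u_p)\}.$$

The minimum exists. Indeed, the admissible $p$ are bounded below because $|x|<\sigma(2^{j(p)+1})$, and for each $p$ the admissible $t$ form a compact set. If $d_j$ is the largest $c_p$ with $j(p)=j$, then

$$|x|\le2^j\ \Rightarrow\ \Theta(x)\le d_j\ \Rightarrow\ |x|<\sigma(2^{j+1}). \tag{4}$$

Since $d_j\to\pm\infty$ as $j\to\pm\infty$, there are $b_1,b_2\in K_\infty$ with $b_1(|x|)\le e^{\Theta(x)}\le b_2(|x|)$.

Let $\kappa(\cdot,0)=0$. For $x\ne0$ take the minimizing pair $(p,t)$, and let $\kappa(\cdot,x)$ begin with the remaining part $u_p(t+\cdot)$ of $u_p$. The state reached is zero or belongs to some $N_q$ with $q<p$. In the first case apply $u=0$ forever. In the second apply all of $u_q$, and repeat. As $\tau_q\ge1$, this defines a control on $[0,\infty)$, and by construction

$$\Theta(\pi(s,x,\kappa(\cdot,x)))\le\Theta(x)-s,\quad s\ge0 .$$

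Thus $\Theta(x(t))\le\Theta(x(0))-t$ in closed loop, whatever the partition. We may take $\beta(s,t)=b_1^{-1}(e^{-t}b_2(s))$. The overshoot bound follows from (4) with $2^{j-1}<|x(0)|\le2^j$. •

Theorem 1 in Section II gives the linking condition and its converses. Section III contains a test by interface gains (Proposition 1), an exact criterion covering quadratic families (Corollary 1), and a constraint that non-overlapping regions must satisfy (Proposition 2).

## II. THE MAIN RESULT

The converse parts use the following assumption.

**(H)** The sets $C_i$ are closed in $X$ and form a locally finite family in $X$. Each $V_i$ is $C^2$ on $X$, and $\nabla V_i\ne0$ on $C_i$.

Under (H), $I(x)$ is finite and $I(y)\subset I(x)$ for $y$ near $x$. We write $\nu_i=\nabla V_i/|\nabla V_i|$.

The family is *pointed* if for each $x\in X$ there is $v$ with $\nabla V_i(x)\cdot v>0$ for all $i\in I(x)$. A point $x\in X$ is *regular* if, for each $J\subset I(x)$, the rank of $\{\nabla V_j(y):j\in J\}$ is constant for $y$ near $x$. Ranks are lower semicontinuous, so the set $X_0$ of regular points is open and dense.

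**Theorem 1 (Main Result):** For a patch family, consider the following statements. In (c) and (d) the input dimension is arbitrary.

**(a)** *Merging.* There are $a_1,a_2\in K_\infty$ and a lower semicontinuous $W$ with $a_1(|x|)\le W(x)\le a_2(|x|)$ on $\mathbb R^n$, such that each $x\in X$ has an index $i\in I(x)$ with

$$V_i(y)<V_i(x)\ \Rightarrow\ W(y)<W(x),\quad\text{for all }y\text{ near }x. \tag{5}$$

**(b)** *Minimum principle.* There is $\sigma\in K_\infty$ such that every nonempty compact $S\subset X$ contains a point $z$, with $|z|\le\sigma(\min_{x\in S}|x|)$, that is a local minimizer of $V_i|_S$ for some $i\in I(z)$.

**(c)** There is $\sigma\in K_\infty$ such that every system (1) with Property 1 is globally stabilizable with overshoot $\sigma$.

**(d)** There is $\sigma\in K_\infty$ such that every $C^\infty$ system (1) satisfying (2) is SDF-SGAS by feedbacks for which $|x(t)|\le\sigma(|x(0)|)$.

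Then:

1. For every family, (a)⇒(b)⇒(c)⇒(d).
2. For a pointed family satisfying (H), statements (b) and (c) are equivalent.
3. Under (H), statement (d) yields a lower semicontinuous $W$ with $|x|\le W(x)\le2\sigma(|x|)$ such that (5) holds at every regular point $x$, for some $i\in I(x)$. In particular, if $X_0=X$, all four statements are equivalent.

**Remark 1:** Lower semicontinuity in (a) cannot be replaced by the upper semicontinuity used in [1]. In Example 1, the function $\max_{i\in I(x)}V_i(x)$, extended by zero at the origin, is upper semicontinuous and meets the other requirements of (a). For a single function, the sufficiency of (a) for SDF-SGAS is close to [2, Proposition 2] and [1, Remark 2].

**Remark 2:** Functions with $\nabla V_i(x)\cdot x>0$, such as convex positive definite ones, give pointed families. For an example with $X_0=X$ that satisfies (a), take two positive definite forms $x'P_1x$, $x'P_2x$ with $P_1-P_2$ nonsingular, and assign each to the closed set where it is the smaller. For families that are neither pointed nor everywhere regular, we claim only the partial converse in part 3.

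Part 3 needs two lemmas. The first provides arcs along which several functions are monotone at once.

**Lemma 2:** Assume (H). Let $p$ be regular and let $N$ be a neighborhood of $p$. There is an open neighborhood $N'\subset N$ of $p$ with the following property. Any $x,y\in N'$ with $V_j(x)\ne V_j(y)$ for all $j\in I(p)$ are joined by a $C^1$ arc $\gamma:[0,1]\to N$ on which no derivative $(V_j\circ\gamma)'$, $j\in I(p)$, vanishes.

**Proof:** Consider any finite collection of $C^2$ functions such that each nonempty subfamily of their gradients has constant positive rank near $p$. It suffices to prove the following claim. If $x_k,y_k\to p$ and $V_j(x_k)\ne V_j(y_k)$ for all $j$, then along a subsequence there are arcs $\gamma_k$ from $x_k$ to $y_k$ with nonvanishing $(V_j\circ\gamma_k)'$ and

$$\sup_t|\gamma_k'(t)-(y_k-x_k)|=o(|y_k-x_k|). \tag{6}$$

Condition (6) is preserved by $C^1$ changes of coordinates. We use induction on $n$.

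Pass to a subsequence with $(y_k-x_k)/|y_k-x_k|\to v$, and let $J=\{j:\nabla V_j(p)\cdot v=0\}$. For $j\notin J$ and large $k$, condition (6) already gives $(V_j\circ\gamma_k)'\ne0$. So segments suffice if $J$ is empty, as is always the case for $n=1$.

Otherwise the gradients indexed by $J$ have rank $d$ with $1\le d<n$. Choose coordinates $(\xi,\zeta)\in\mathbb R^d\times\mathbb R^{n-d}$ in which $\xi$ consists of $d$ of these functions. By constancy of the rank, each $V_j$, $j\in J$, depends only on $\xi$, and these functions satisfy the rank hypothesis in $\mathbb R^d$. Use the arcs given by induction for $\xi$ and segments for $\zeta$. The resulting arcs satisfy (6) and the derivative condition. •

The second lemma turns a configuration of balls into a system that cannot escape from it. Given $R>0$, call $x$ a *low point* of a ball $B[z,s]\subset X$ if

$$|x|\le R\quad\text{and}\quad x=z-s\,\nu_i(x)\ \text{ for some }i\in I(x).$$

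**Lemma 3:** Assume (H). Let $\mathcal B$ be a compact set of pairs $(z,s)$ with $s>0$ and $B[z,s]\subset X$, and let $O$ be the union of the open balls $B(z,s)$. Suppose that all low points of these balls lie in $O$, and let $x_0\in O$. Then there is a $C^\infty$ system satisfying (2), with $M=1$, whose trajectories from $x_0$ remain in $O$ as long as they remain in $B[0,R]$.

**Proof:** For $b=(z,s)\in\mathcal B$ put $h_b(x)=(s^2-|x-z|^2)/2$, and let $h=\max_bh_b$. Then $O=\{h>0\}$, and $\{h\ge0\}$ is a compact subset of $X$. Fix a probability measure $\mu$ with support $\mathcal B$ and define

$$H_\lambda(x)=\frac1\lambda\log\int e^{\lambda h_b(x)}\,d\mu(b)-c_\lambda .$$

Here $c_\lambda\in[0,1/\lambda]$ is chosen by Sard's theorem so that $0$ is a regular value. Let $E$ and $\mathrm{Var}$ refer to the probability measure $\mu_{\lambda,x}$ proportional to $e^{\lambda h_b(x)}\mu$. Then

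$$\nabla H_\lambda(x)=E[z-x],\qquad v'\nabla^2H_\lambda(x)v=-|v|^2+\lambda\,\mathrm{Var}(v\cdot z). \tag{7}$$

We have $H_\lambda\le h$ and $H_\lambda\to h$ pointwise as $\lambda\to\infty$. By (7) the gradients are locally bounded uniformly in $\lambda$, so the convergence is locally uniform.

We claim that for large $\lambda$ there are no $x\in B[0,R]$, $i\in I(x)$ and $\theta>0$ such that

$$H_\lambda(x)=0,\quad\nabla H_\lambda(x)=\theta\nabla V_i(x),\quad v'\big(\theta\nabla^2V_i-\nabla^2H_\lambda\big)(x)\,v\ge0\ \ \forall v\perp\nabla V_i(x). \tag{8}$$

Suppose that (8) holds at points $x_\lambda$ along a sequence $\lambda\to\infty$. After extraction, $x_\lambda\to x$ with $h(x)=0$, so $x\in X$. By (H) we may assume that $i$ is constant, and then $i\in I(x)$. The numbers $\theta$ are bounded because $\nabla V_i(x)\ne0$. We may thus assume that $\theta\to\theta_*\ge0$ and that $\mu_{\lambda,x_\lambda}$ converges weakly to a probability measure $\mu_*$. The normalizing integrals equal $e^{\lambda c_\lambda}\ge1$, so $\mu_*$ is supported in $\{b:h_b(x)=0\}$.

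Given $v\perp\nabla V_i(x)$, choose $v_\lambda\to v$ with $v_\lambda\perp\nabla V_i(x_\lambda)$. By (7) and (8), the variable $v_\lambda\cdot(z-x_\lambda)$ has mean zero and variance $O(1/\lambda)$. Hence $v\cdot(z-x)=0$ on the support of $\mu_*$, and so $z-x=\pm s\nu_i(x)$ there. The mean of $z-x$ under $\mu_*$ is $\theta_*\nabla V_i(x)$, so the plus sign occurs. Then $x$ is a low point, which gives $h(x)>0$. This contradiction proves the claim.

Fix $H=H_\lambda$ with $\lambda$ so large that the claim holds and $H(x_0)>0$. Let $\chi\ge0$ be smooth and vanish exactly on $B[0,R]$. With input $(u_0,v,w)\in\mathbb R^{1+2n}$, consider

$$\dot x=u_0^2\nabla H+\big(|\nabla H|^2v-(\nabla H\cdot v)\nabla H\big)+(H^2+\chi)\,w. \tag{9}$$

In $B[0,R]$ we have $\dot H\ge-H^2|\nabla H||w|$. Thus $H$ stays positive, and the trajectory from $x_0$ stays in $O$.

It remains to check (2) at $x\in C_i$. We distinguish three cases.

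*Case 1:* $H(x)^2+\chi(x)>0$. Every velocity is available at $x$, so a constant control decreases $V_i$.

*Case 2:* $H(x)=\chi(x)=0$, and $\nabla V_i(x)$ is not a positive multiple of $\nabla H(x)$. The available velocities fill the half-space $\{\xi:\nabla H(x)\cdot\xi\ge0\}$, and one of them decreases $V_i$.

*Case 3:* $H(x)=\chi(x)=0$ and $\nabla H(x)=\theta\nabla V_i(x)$ with $\theta>0$. Choose $v\perp\nabla V_i(x)$ violating the inequality in (8), and apply the constant control $(0,v,0)$. The trajectory stays in $\{H=0\}$, where $\theta V_i=\theta V_i-H$. The last function has a critical point at $x$ and negative second derivative in the direction $v$. So $V_i$ is below $V_i(x)$ at all small positive times.

Replacing $(u_0,v,w)$ by $(\sqrt\eta\,u_0,\eta v,\eta w)$ with small $\eta>0$ only slows the motion, so we may take $M=1$. •

**Proof of Theorem 1, part 1:** Assume (a), and let $z$ minimize $W$ on $S$. By (5), $z$ is a local minimizer of $V_i|_S$ for some $i\in I(z)$. This gives (b) with $\sigma=a_1^{-1}\circ a_2$.

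Assume (b) and Property 1. Singletons show that $\sigma(s)\ge s$. Fix $x_0\ne0$, $r>0$ and $R>\sigma(|x_0|)$. Let $G$ be the set of points that can be joined to $B(0,r)$ by a trajectory contained in $B(0,R)$. This set contains zero and is open, by continuous dependence on initial states. Hence $S=B[0,R]\setminus G$ is a compact subset of $X$.

Suppose $x_0\in S$. Then (b) gives $z\in S$ with $|z|<R$ that locally minimizes $V_i|_S$ for some $i\in I(z)$. By Property 1, a trajectory in an arbitrarily small neighborhood of $z$ leads to a point $y$ with $V_i(y)<V_i(z)$. If the neighborhood is small enough, it lies in $B(0,R)$ and $y\notin S$. Then $y\in G$, hence $z\in G$, a contradiction. So $x_0\in G$, and Lemma 1 gives (c).

Finally, (2) implies Property 1, so (c) implies (d). •

**Proof of part 2:** Assume (c). Since the family is pointed, there are a locally finite smooth partition of unity $\{\psi_k\}$ on $X$, with compact supports, and vectors $v_k$ such that $\nabla V_i\cdot v_k>0$ on $C_i\cap\operatorname{supp}\psi_k$. For $\eta_k>0$ decreasing fast enough, $g=\sum\eta_k\psi_kv_k$ is $C^\infty$ on $\mathbb R^n$. It satisfies $g(0)=0$ and $\nabla V_i\cdot g>0$ on $C_i$.

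The system $\dot x=-g(x)$ has Property 1, so by (c) its origin is globally asymptotically stable. Kurzweil's converse theorem [14] then gives a smooth, positive definite, proper function $U$ with $\nabla U\cdot g>0$ on $X$. Choose a continuous $\delta:X\to(0,\infty)$ with

$$\delta|\nabla U|<\nabla U\cdot g\ \text{ on }X,\qquad\delta|\nabla V_i|<\nabla V_i\cdot g\ \text{ on each }C_i. \tag{10}$$

Call an absolutely continuous curve in $X$ *rising* if $|\dot y-g(y)|\le\delta(y)$ almost everywhere.

Suppose that a compact set $S$ violates (b) for the function $\sigma$ of (c). Let $x_0\in S$ have least norm, and put $R=\sigma(|x_0|)$. Let $D\supset S$ be the set of endpoints of rising curves that start in $S$. By (10), $U\ge\min_SU>0$ on $D$. Rising curves from $S$ to a given bounded set stay in a compact subset of $X$, on which $\dot U$ has a positive lower bound. Their durations are therefore bounded. By compactness of the solution set of a differential inclusion with continuous, compact, convex right-hand side [15], $D$ is closed.

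Let $\phi\ge0$ be a $C^\infty$ function vanishing exactly on $\Gamma=\partial D\cap B[0,R]$, and consider

$$\dot x=g(x)+\phi(x)u,\quad u\in\mathbb R^n. \tag{11}$$

A trajectory through a point of $\Gamma$ is rising for a short time afterwards, because $\phi|u|\le\delta$ there. So no trajectory leaves $D$ through $\Gamma$. In particular, no trajectory from $x_0$ converges to zero within $B[0,R]$. This contradicts (c), once we show that (11) has Property 1.

Off $\Gamma$ the property is clear, so let $x\in\Gamma\cap C_i$. There are points $y\in D$ arbitrarily close to $x$ with $V_i(y)<V_i(x)$. If $x\in S$, this holds because $S$ violates (b). Otherwise $x$ is the endpoint of a rising curve of positive duration, and by (10) $V_i$ increases strictly along its final part.

Take an arbitrarily small open ball $N\subset X$ centered at $x$ on which $|g(y)-g(x)|+\delta(x)/2\le\delta(y)$. Define

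$$Q=\{tv:\ t>0,\ |v-g(x)|<\delta(x)/2\},\qquad Q_y=(y+Q)\cap N .$$

For $y\in D\cap N$, every point of $Q_y$ is reached from $y$ by a rising segment. So the open convex set $Q_y$ lies in the interior of $D$, where $\phi>0$.

Choose $y\in D\cap N$ with $V_i(y)<V_i(x)$, so close to $x$ that $Q_x\cap Q_y\ne\emptyset$. With $u=0$ the trajectory from $x$ enters $Q_x$ immediately. Inside the connected open set $Q_x\cup Q_y$, system (11) can follow any polygonal path. Since $y\in cl(Q_y)$, it can reach a point where $V_i<V_i(x)$ without leaving $N$. •

**Proof of part 3:** For $p\in X_0$ choose an open neighborhood $N_p\subset X_0$ on which $I(y)\subset I(p)$ and $\nabla V_j(y)\ne0$ for all $j\in I(p)$. Let $N'_p\subset N_p$ be given by Lemma 2. For $x\in X_0$ and $i\in I(x)$ put

$$\rho(x)=\tfrac12\sup_p\operatorname{dist}(x,\mathbb R^n\setminus N_p'),\qquad L_i(x)=\{y\in B(x,\rho(x)):V_i(y)<V_i(x)\}.$$

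The function $\rho$ is finite, positive and continuous on $X_0$, and each ball $B(x,\rho(x))$ lies in some $N'_p$.

*Step 1: Every nonempty finite $S\subset X_0$ contains a point $z$ such that*

$$|z|\le\sigma(\min_{x\in S}|x|)\quad\text{and}\quad L_i(z)\cap S=\emptyset\ \text{ for some }i\in I(z). \tag{12}$$

Suppose not. Let $x_0\in S$ have least norm, and put $R=\sigma(|x_0|)$. For each $z\in S\cap B[0,R]$ and $i\in I(z)$ there is a point $y_{z,i}\in L_i(z)\cap S$. Choose $s>0$ so small that, for all $z\in S$:

- $s<\rho(z)$, and $I(x)\subset I(z)$ on $B[z,s]$;
- if $|z|>R$, then $B[z,s]$ misses $B[0,R]$;
- if $|z|\le R$ and $i\in I(z)$, then $V_i>V_i(y_{z,i})$ on $B[z,s]$, and $x\mapsto z-s\nu_i(x)$ is a contraction of this ball.

These balls have only finitely many low points. Let $O_0$ be the union of their interiors. We cover each low point by a tube of smaller balls.

Let $x=z-s\nu_i(x)$ be a low point, and take $p$ with $B(z,\rho(z))\subset N'_p$. The level sets of the $V_j$, $j\in I(p)$, are nowhere dense in $N_p$. So there is $y\in O_0\cap N_p'$ near $y_{z,i}$ with $V_i(y)<V_i(x)$ and $V_j(y)\ne V_j(x)$ for all $j\in I(p)$. Lemma 2 gives an arc $\gamma$ from $x$ to $y$.

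Since $i\in I(p)$, we have $\nu_i(x)\cdot\gamma'(0)<0$, so $-\gamma'(0)$ points into $B(z,s)$. Extend $\gamma$ linearly to $[-\eta,1]$. For small $\eta>0$ the arc stays in $N_p$, both of its ends lie in $O_0$, and the derivatives $(V_j\circ\gamma)'$ still do not vanish.

Add the balls $B[\gamma(t),s']$, $-\eta\le t\le1$. Take $s'>0$ so small that they lie in $N_p$, the two end balls lie in $O_0$, and $\nu_j(w)\cdot\gamma'(t)\ne0$ for $w\in B[\gamma(t),s']$ and $j\in I(p)$. If $w=\gamma(t)-s'\nu_j(w)$ is a low point with $-\eta<t<1$, then

$$\frac{d}{d\tau}\Big|_{\tau=t}|w-\gamma(\tau)|^2=2s'\,\nu_j(w)\cdot\gamma'(t)\ne0. \tag{13}$$

Hence $w$ is interior to a neighboring ball of the tube. The original low point $x=\gamma(0)$ is covered as well.

The initial balls and the finitely many tubes satisfy the hypothesis of Lemma 3. We obtain a smooth system satisfying (2) in which no trajectory from $x_0$ converges to zero within $B[0,R]$. This contradicts (d).

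*Step 2: Selection of one patch at each point.* Let $\iota\in\prod_{x\in X_0}I(x)$. A *chain* for $\iota$ is a sequence $x_0,\dots,x_k$, $k\ge1$, with $x_{l+1}\in L_{\iota(x_l)}(x_l)$. We show that $\iota$ can be chosen so that all chains satisfy

$$x_k\ne x_0,\qquad|x_k|\le\sigma(|x_0|). \tag{14}$$

First let $S\subset X_0$ be finite. Remove a point $z_1$ given by (12), and let $\iota(z_1)$ be the corresponding index. Repeat with the remaining set to obtain $z_2,z_3,\dots$. If $z_a\in L_{\iota(z_b)}(z_b)$, then $a<b$. If $a<b$, then $z_b$ was still present when $z_a$ was removed, so $|z_a|\le\sigma(|z_b|)$. Thus (14) holds for all chains contained in $S$.

The selections with this last property form a nonempty closed subset of the compact product $\prod I(x)$. As $S$ varies, these subsets have the finite intersection property. Any $\iota$ in their intersection satisfies (14) for all chains. This is the compactness argument behind Rado's selection principle [16].

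*Step 3: Construction of $W$.* Let $G(x)$ be the set of endpoints of chains that start at $x\in X_0$. It is open, and $x\in cl(G(x))$ because $\nabla V_{\iota(x)}(x)\ne0$. Moreover,

$$x\notin G(x),\qquad G(x)\subset B[0,\sigma(|x|)],\qquad y\in G(x)\Rightarrow G(y)\subset G(x).$$

As in Geroch's construction of time functions [17], we measure the size of $G(x)$. Let $\mu_0$ be the standard Gaussian measure. For a nonempty bounded open set $G$ put

$$\Phi(G)=\sup_{y\in G}|y|+\int\operatorname{dist}(y,\mathbb R^n\setminus G)\,d\mu_0(y).$$

The integral is at most $\sup_G|y|$. It increases strictly under proper inclusion of open sets, since the integrands are continuous and differ at some point. Hence $w(x):=\Phi(G(x))$ satisfies $|x|\le w(x)\le2\sigma(|x|)$. Define

$$W(x)=\lim_{\eta\downarrow0}\ \inf\{w(x'):x'\in X_0\cap B(x,\eta)\},\quad x\in\mathbb R^n .$$

As $X_0$ is dense, $W$ obeys the same bounds. It is lower semicontinuous, and $W\le w$ on $X_0$.

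Let $x\in X_0$, and choose $x_k\to x$ in $X_0$ with $w(x_k)\to W(x)$. After extraction, $\iota(x_k)=i$ is constant and belongs to $I(x)$. Let $y\in L_i(x)$, and let $N$ be an open ball centered at $y$ whose closure lies in $L_i(x)$. By continuity of $\rho$ and $V_i$, we have $N\subset L_i(x_k)$ for large $k$. Therefore $G(x_k)\supset G(y)\cup N$. Since $y\in N\setminus G(y)$,

$$W(x)\ge\Phi(G(y)\cup N)>\Phi(G(y))\ge W(y).$$

This is (5). •

## III. APPLICATIONS

We first give a test for (b) that only compares values on the boundaries of the patches. Let $E_i$ be the set of $x\in C_i$ that are limits of points $y\notin C_i$ with $V_i(y)<V_i(x)$. The cycle condition below is of small-gain type; compare [4,18]. It need not be strict, the patches need not be ordered, and no control has to decrease two functions at once.

**Proposition 1:** Consider a finite family with $C_i$ closed in $X$, $V_i$ continuous, and $\omega_1(|x|)\le V_i(x)\le\omega_2(|x|)$ on $C_i$, where $\omega_1,\omega_2\in K_\infty$. Suppose that there is a directed graph on the indices, with a gain $\gamma_{ij}\in K_\infty$ on each edge $(i,j)$, such that:

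- for each $x\in E_i$ there is an edge $(i,j)$ with $x\in C_j\setminus E_j$ and $V_j(x)\le\gamma_{ij}(V_i(x))$;
- along each cycle $i_0,i_1,\dots,i_k=i_0$ we have $\gamma_{i_{k-1}i_k}\circ\cdots\circ\gamma_{i_0i_1}(s)\le s$ for all $s\ge0$.

Then (b) holds, so every system with Property 1 admits a feedback satisfying (3).

**Proof:** Let $S\subset X$ be nonempty and compact, and put $r=\min_S|x|$. For each patch meeting $S$, let $z_i$ minimize $V_i$ on $S\cap C_i$, with value $m_i$. Start from a patch containing a point of $S$ of norm $r$, so that $m_i\le\omega_2(r)$.

If $z_i$ locally minimizes $V_i|_S$, stop. Otherwise $z_i\in E_i$, and we take the corresponding edge $(i,j)$. If $z_i$ locally minimizes $V_j|_S$, stop. Otherwise $S$ contains points arbitrarily near $z_i$ with smaller $V_j$. Those close enough lie in $C_j$, because $z_i\notin E_j$. Hence

$$m_j<V_j(z_i)\le\gamma_{ij}(m_i),$$

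and we continue from $j$.

These strict inequalities and the cycle condition prevent any index from recurring, so the procedure stops. Let $\gamma$ be the maximum of the identity and of the compositions of gains along paths without repeated vertices. The final point $z$ satisfies $|z|\le\omega_1^{-1}(\gamma(\omega_2(r)))$. •

For the following class, the common overshoot bound in Theorem 1 is automatic. The class includes all finite families of positive definite quadratic forms on closed patches.

**Corollary 1:** Let $n\ge2$ and assume (H). Suppose that there is $c\in(0,1]$ with $\nu_i(x)\cdot x\ge c|x|$ on each $C_i$. Then every system with Property 1 is SDF-SGAS if and only if (b) holds. In that case (b) holds with $\sigma(s)=e^{2\pi/c}s$, and (c) holds with $\sigma(s)=4e^{2\pi/c}s$.

**Proof:** Sufficiency, and the passage from the first bound to the second, follow from part 1 of Theorem 1 and Lemma 1.

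Suppose that $S$ violates (b) for $\sigma(s)=e^{2\pi/c}s$. Repeat the construction of part 2 with $g(x)=x$, $U(x)=|x|^2$ and $\delta(x)=c|x|/2$, which satisfy (10). The curves $e^t|x_0|\omega(t)$ with $\omega(0)=x_0/|x_0|$, $|\omega|=1$ and $|\dot\omega|\le c/2$ are rising. They reach every point of norm at least $e^{2\pi/c}|x_0|=R$. Hence $\Gamma=\partial D$, and no trajectory of (11) ever leaves $D$. Thus (11) has Property 1 and is not SDF-SGAS. •

Finally, we return to the non-overlapping regions of [1]. A single interface point can invalidate the conclusion, whatever the family looks like elsewhere.

**Proposition 2:** Assume (H). Suppose that near $p\in X$ there are only two patches, $C_1=\{q\le0\}$ and $C_2=\{q\ge0\}$, where $q$ is $C^1$ and $q(p)=0$. Suppose also that $\nu_1(p)\ne\nu_2(p)$. If every $C^\infty$ system satisfying (2) is SDF-SGAS, then

$$\nabla q(p)=\alpha_1\nabla V_1(p)-\alpha_2\nabla V_2(p)\quad\text{for some }\alpha_1,\alpha_2\ge0. \tag{15}$$

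In particular, these three gradients cannot be linearly independent.

**Proof:** If (15) fails, separation from a closed convex cone gives a vector $d$ with

$$\nabla q(p)\cdot d>0,\qquad\nu_1(p)\cdot d\le0\le\nu_2(p)\cdot d .$$

Adding to $d$ a small positive multiple of $\nu_2(p)-\nu_1(p)$ makes all three inequalities strict.

Consider the balls $B[p+td,s]$, $|t|\le\eta$, with first $\eta$ and then $s$ small. On these balls $\nu_1\cdot d<0<\nu_2\cdot d$. The ball with $t=\eta$ misses $C_1$, and the ball with $t=-\eta$ misses $C_2$. By the computation (13), a low point with index $1$ is interior to a ball with larger $t$, and a low point with index $2$ is interior to a ball with smaller $t$.

Apply Lemma 3 with $x_0=p$ and with $R$ so large that all the balls lie in $B(0,R)$. It gives a smooth system satisfying (2) whose trajectories from $p$ stay in a compact subset of $X$. This system is not SDF-SGAS. •
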